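# Selective Inversion Is Optimal among Parallel Triangular Solvers of Small Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds for solving an $n\times n$ triangular system with $k$ right-hand sides (TRSM) in exact arithmetic. Inverting $r$ diagonal blocks shortens the solve to $O(r)$ dependent multiplication steps. Its price is $r(n/r)^{\omega+o(1)}$ operations, where $\omega$ is the exponent of matrix multiplication. We show that every $r$-step arithmetic circuit of width $h$ performs $\Omega(r(n/r)^{\omega}h^{-\omega/3})$ multiplications and divisions. Width $h$ means that the multiplied quantities that depend on the right-hand sides are linear combinations of those inputs and $hnk$ intermediate values. The standard solvers have width $O(\log n)$. Cancellation, division and preprocessing of the matrix are unrestricted. This determines the trade-off between work and steps, up to factors $n^{o(1)}$, for circuits of width $n^{o(1)}$. In particular, such circuits can solve one system with $n^{2+o(1)}$ operations in $n^{o(1)}$ steps if and only if $\omega=2$. We also prove, with no restriction on width, that an algebraic algorithm starting from the usual cyclic layout must send $\Omega(n^2/S)-n$ words to finish in $S$ rounds.

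## I. Introduction

A triangular solve follows nearly every matrix factorization, and it is often the least parallel part of the computation. The task is to find $X$ in
$$LX=B,$$
where $L$ is lower triangular of order $n$ and $B$ has $k$ columns. Substitution uses $O(n^2k)$ operations in $n$ dependent steps. Multiplication by $L^{-1}$ takes one step, but forming $L^{-1}$ is as hard as multiplying matrices.

Wicky, Solomonik and Hoefler [1] interpolate between these methods by inverting only $r$ diagonal blocks. With classical multiplication, this *selective inversion* keeps the work optimal down to $r=\sqrt{n/k}$ steps. Their result leaves open whether the inversions are necessary. Some other factorization of $L^{-1}$, or some use of cancellation, might shorten the solve at a lower price. The lower bounds for substitution [9] and for monotone circuits [8] do not exclude this.

We exclude it for all circuits of small width. The width, defined in Section II, counts the intermediate values that depend on $B$ and feed multiplications, in units of $nk$. It is $1$ for substitution and at most $2$ for selective inversion. Our results are as follows.

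1. A circuit of width $h$ with $r\le n/2$ steps has $\Omega(r(n/r)^\omega h^{-\omega/3})$ multiplications and divisions (Theorem 6). For width $n^{o(1)}$, selective inversion is therefore optimal up to a factor $n^{o(1)}$, whatever the value of $\omega$ (Corollary 9).
2. Let $k=1$, and run a circuit of constant width on $p$ processors in $S$ supersteps. Its flop cost is $\Omega(\min\{n^2/S,\ S(n/S)^\omega/p\})$ (Theorem 7). These are the costs of solving the diagonal blocks sequentially and of inverting them in parallel.
3. From a cyclic layout on a $q\times q$ grid with $4\mid q$, every $S$-round algorithm whose messages are rational functions sends $\Omega(n^2/S)-n$ words (Theorem 8). This bound needs no assumption on width.

The proofs differentiate the algorithm twice, in directions that leave its intermediate values unchanged. This turns the preprocessing of $L$ into a bilinear map that agrees with matrix multiplication up to an error that is nilpotent of order $O(r)$. We show that any such map is as hard as $r$ independent matrix products of shape about $n/r\times n/r\times n/(rh)$.

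## II. Preliminaries

### A. Execution Model

The entries of $B$ and the entries of $L$ on and below the diagonal are indeterminates over a field $\mathbb F$. Everything below also holds for a unit diagonal. A circuit is a straight-line program with inputs, constants, linear gates $\alpha f+\beta g$ with $\alpha,\beta\in\mathbb F$, products $fg$, and reciprocals $1/f$. Products and reciprocals are *nonscalar* gates. A gate is *dynamic* if it can be reached from an entry of $B$, and *static* otherwise.

**Steps:** The number of steps is the largest number of dynamic nonscalar gates on a path. It is at most the depth. Static computations and linear gates take no steps. Multiplying a static matrix by a dynamic one takes one step with any bilinear algorithm, classical or fast.

**Width:** An *operand set* is a set $Z$ of dynamic gates that contains the outputs and has the following property. Every dynamic operand of a nonscalar gate is computed from $Z$, entries of $B$ and constants by linear gates alone. The width is the least value of $|Z|/(nk)$, and it is at least $1$.

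For substitution, $Z$ consists of the entries of $X$. For selective inversion, we add the updated right-hand sides to which the inverted blocks are applied. The fan-in method [5] has width $O(\log n)$. A method that multiplies one new $n\times k$ matrix in each of $r$ steps has width $O(r)$.

### B. Notation

We write $\langle a,b,c\rangle$ for the tensor of $a\times b$ by $b\times c$ matrix multiplication, $\operatorname{rk}$ for tensor rank, and $\underline{\operatorname{rk}}$ for border rank. The exponent of $\langle n,n,n^\kappa\rangle$ is $\omega(1,1,\kappa)$, and $\omega=\omega(1,1,1)$. The constants in $\Omega(\cdot)$ are absolute.

### C. Previous Work

#### 1) Matrix Multiplication

The exponents above do not change under field extension [2, Ch. 15]. Over $\mathbb C$ it is now known that $\omega\le 9/4$ [4]. We use Schönhage's asymptotic sum inequality [3], [2, Ch. 15] in the form
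$$\sum_i(a_ib_ic_i)^{\omega/3}\le 2\,\underline{\operatorname{rk}}\Big(\bigoplus_i\langle a_i,b_i,c_i\rangle\Big).\tag{1}$$
The factor $2$ removes the usual hypothesis that the border rank exceeds the number of summands. Over an algebraically closed field, the tensors of border rank at most a given number form a Zariski closed set [2, Ch. 20].

#### 2) Parallel Triangular Solves

Sameh and Brent [5] solve triangular systems in depth $O(\log^2n)$ with cubic work. Partitioned inverses [6] and selective inversion [1] give intermediate numbers of steps.

Hyafil and Kung [7] showed that parallelizing a first-order recurrence costs a constant factor in work. The closest predecessor of Theorem 6 is due to Snir [8]. He proved that a *monotone* circuit of depth $o(t)$ that applies $t$ matrices of order $m$ to a vector has size $\Omega(tm^3)$. Monotone circuits cannot use cancellation, so they exclude fast matrix multiplication. Solomonik, Carson, Knight and Demmel [9] proved trade-offs for schedules of the fixed dependency graph of substitution. Bounds on matrix-vector queries [10] assume that the matrix is accessible only through an oracle.

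#### 3) Techniques

Extracting a bilinear algorithm from the second-order terms of a circuit goes back to Strassen [11]. Bürgisser, Karpinski and Lickteig [12] used derivations to reduce matrix multiplication to other problems of linear algebra. Abelson [13] used mixed second derivatives to bound communication; see also [14]. Theorem 8 is a linear-algebraic relative of the round lower bounds for pointer chasing [15] and for matrix chains on a path network [16].

Lemma 3 adapts an argument of Flanders [17]. We also use Borel's theorem that a connected solvable group acting on a nonempty projective variety has a fixed point [19, Thm. 10.4]. Landsberg and Michałek [18] used such fixed points to study border rank.

## III. Second Derivatives of a Triangular Solve

Let $B$ have $K$ columns, and put $\mathbb K=\mathbb F(L,B)$. Let $\mathcal T$ be the space of strictly lower triangular matrices over $\mathbb K$, and let $\mathcal M=\mathbb K^{n\times K}$. A *direction* is a pair $P=(P_L,P_B)\in\mathcal T\times\mathcal M$. With $e,e'$ ranging over the corresponding indeterminates, define
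$$\partial_Pf=\sum_eP_e\,\partial_ef,\qquad H_f(P,Q)=\sum_{e,e'}P_eQ_{e'}\,\partial_e\partial_{e'}f.$$
We may also pass to a leading subsystem, or to one column, by never differentiating with respect to the other indeterminates. We have
$$\begin{aligned}H_{fg}&=fH_g+gH_f+\partial_Pf\,\partial_Qg+\partial_Qf\,\partial_Pg,\\ H_{1/f}&=-H_f/f^2+2\,\partial_Pf\,\partial_Qf/f^3.\end{aligned}\tag{2}$$
Differentiating $LX=B$ gives
$$\partial_PX=L^{-1}(P_B-P_LX),\qquad H_X(P,Q)=-L^{-1}(P_L\,\partial_QX+Q_L\,\partial_PX).\tag{3}$$

**Lemma 1.** *For a circuit with $s$ nonscalar gates, the forms $H_g$ of all gates $g$ lie in a $\mathbb K$-space spanned by $s$ bilinear forms of rank at most $2$.*

*Proof.* Inputs and constants have $H_g=0$. Linear gates stay in the span. By (2), each nonscalar gate adds one form of rank at most $2$. ∎

We describe what an algorithm has learned by a chain of subfields of $\mathbb K$,
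$$\mathbb F=E_0\subseteq E_1\subseteq\dots\subseteq E_\rho,$$
where $E_1$ contains the entries of $B$ and $E_\rho$ contains those of $X$. Put
$$\mathcal D_j=\{P:\partial_Pf=0\text{ for all }f\in E_j\},\qquad U_j=\{\partial_PX:P\in\mathcal D_j\}.$$
Thus $U_j$ is the first-order uncertainty in $X$ after stage $j$. By (3),
$$\mathcal M=U_0\supseteq U_1\supseteq\dots\supseteq U_\rho=0.$$
For $j\ge1$, every $P\in\mathcal D_j$ has $P_B=0$, so we regard $\mathcal D_j$ as a subspace of $\mathcal T$.

**Lemma 2.** *Let $\lambda$ be a linear functional on $\mathcal M$ that vanishes on $U_{j+1}$. There are $f_i\in E_{j+1}$ and $\nu_i\in\mathbb K$ such that, for all $P$ and all $Q\in\mathcal D_\rho$,*
$$-\lambda(L^{-1}Q_L\,\partial_PX)=\sum_i\nu_iH_{f_i}(P,Q).$$

*Proof.* The linear form $P\mapsto\lambda(\partial_PX)$ vanishes on $\mathcal D_{j+1}$. It is therefore a combination of forms $P\mapsto\partial_Pf_i$ with $f_i\in E_{j+1}$. In coordinates,
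$$\sum_u\lambda_u\,\partial_eX_u=\sum_i\nu_i\,\partial_ef_i\qquad\text{for every }e.$$
Apply $\partial_P$, multiply by $Q_e$, and sum over $e$. A term in which $\lambda_u$ or $\nu_i$ is differentiated has a factor $\partial_QX_u$ or $\partial_Qf_i$, which is zero. What remains is $\lambda(H_X(P,Q))=\sum_i\nu_iH_{f_i}(P,Q)$. Now use (3) and $\partial_QX=0$. ∎

## IV. Matrix Multiplication with a Nilpotent Error

In this section $\mathbb K$ is any algebraically closed field. Let $G$ be a finite-dimensional module over a finite-dimensional unital algebra $\mathcal A$. Call a subspace $I\subseteq G$ *spread* if its image in every quotient module has at least half the dimension of that quotient.

**Lemma 3.** *Let $I$ be spread, and let $A\subseteq G$ be a subspace of codimension $d$. For all $g$ in a dense open subset of $\mathcal A$, the space $A+gI$ has codimension at most $2d/3$.*

*Proof.* Each $g$ defines a linear map $I\to G/A$. The maximal rank $t$ is attained on a dense open set. Let $g_0$ attain it, with kernel $I'$. Every $g$ maps $I'$ into the image of $g_0$, since otherwise $g_0+\varepsilon g$ would have larger rank for some $\varepsilon$.

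Hence the submodule $N$ generated by $I'$ lies in $A+g_0I$, and $\dim G/N\ge d-t$. The image of $I$ in $G/N$ has dimension at most $t$. So $t\ge(d-t)/2$, which gives $t\ge d/3$. ∎

The same proof applies to right modules.

**Proposition 4.** *Let $n=Dm$ with $D=4\rho+1$. Let $\mathcal M=U_0\supseteq\dots\supseteq U_\rho=0$ be any chain of subspaces, and let $\mathcal Y\subseteq\mathcal T$ have codimension at most $\rho m^2/4050$. Suppose that a bilinear map $\Gamma:\mathcal Y\times\mathcal M\to\mathcal M$ satisfies*
$$\Gamma(Y,\xi)-Y\xi\in U_{j+1}\qquad(Y\in\mathcal Y,\ \xi\in U_j,\ 0\le j<\rho).\tag{4}$$
*Then $\operatorname{rk}\Gamma=\Omega\big(\rho\,(m^2K)^{\omega/3}\big)$.*

*Proof.* The chain $U_j$ need not respect the rows or columns of $\mathcal M$. We first replace it by a chain that is compatible with multiplication.

**Choosing an invariant chain:** Let $\mathcal A\supseteq\mathcal T$ be the algebra of block lower triangular matrices with blocks of order $m$. The submodules of $\mathcal M$ are the spaces $\bigoplus_{t=1}^D\mathbb K^m\otimes C_t$ with $C_1\subseteq\dots\subseteq C_D\subseteq\mathbb K^K$. Among chains of submodules $\mathcal M=R_0\supseteq\dots\supseteq R_\rho=0$, choose one minimizing
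$$\sum_j\big(\dim R_j-2\dim(R_j\cap U_j)\big).$$
Put $G_j=R_j/R_{j+1}$. Let $I_j\subseteq G_j$ be the image of $R_j\cap U_j$. Let $O_j\subseteq G_j^*$ be the annihilator of the image of $R_j\cap U_{j+1}$.

Both spaces are spread. To see this, let $N$ be a submodule with $R_{j+1}\subseteq N\subseteq R_j$. Comparing with the chains in which $N$ replaces $R_j$ or $R_{j+1}$ gives, respectively,
$$\dim(R_j\cap U_j)-\dim(N\cap U_j)\ge\tfrac12\dim(R_j/N),$$
$$\dim(N\cap U_{j+1})-\dim(R_{j+1}\cap U_{j+1})\le\tfrac12\dim(N/R_{j+1}).$$
The ends $R_0$ and $R_\rho$ cannot be replaced, but there the inequalities follow from $U_0=\mathcal M$ and $U_\rho=0$. The first inequality says that $I_j$ is spread. The second says that the image of $O_j$ in $(N/R_{j+1})^*$ has at least half its dimension. Every quotient module of $G_j^*$ has this form, so $O_j$ is spread.

**Removing the error:** Put $G=\bigoplus G_j$, $I=\bigoplus I_j$ and $O=\bigoplus O_j$. Let $\tau(\lambda,Y,\xi)=\lambda(Y\xi)$ on $G^*\times\mathcal A\times G$.

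Lift $\xi_i\in I_i$ linearly to $\tilde\xi_i\in R_i\cap U_i$. Extend $\lambda_j\in O_j$ linearly to a functional $\tilde\lambda_j$ on $\mathcal M$ that vanishes on $R_{j+1}+U_{j+1}$. This is possible because $R_j\cap(R_{j+1}+U_{j+1})=R_{j+1}+(R_j\cap U_{j+1})$. For $\varepsilon\ne0$, the trilinear form
$$\sum_{i,j}\varepsilon^{j-i}\,\tilde\lambda_j\big(\Gamma(Y,\tilde\xi_i)\big)$$
has rank at most $\operatorname{rk}\Gamma$. By (4), $\Gamma(Y,\tilde\xi_i)\in R_i+U_{i+1}$, so the terms with $i>j$ vanish. The terms with $i=j$ equal $\lambda_j(Y\xi_j)$. Letting $\varepsilon\to0$ gives
$$\underline{\operatorname{rk}}\big(\tau|_{O\times\mathcal Y\times I}\big)\le\operatorname{rk}\Gamma.$$

**Enlarging the subspaces:** Apply Lemma 3 fifteen times, starting from $A=0$ and choosing each $g$ to work for all $j$ at once. Do the same for the dual modules. We obtain $g_u,g'_v\in\mathcal A$, for $1\le u,v\le15$, such that
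$$I^+=\sum_ug_uI,\qquad O^+=\sum_vOg'_v$$
have codimension at most $(2/3)^{15}nK<nK/437$ in $G$ and $G^*$.

Let $\mathcal B$ be the space of matrices supported on the first block subdiagonal. For $Y\in\mathcal B$, each $g'_vYg_u$ lies in $\mathcal T$. Hence
$$\mathcal Y^+=\{Y\in\mathcal B:\ g'_vYg_u\in\mathcal Y\text{ for all }u,v\}$$
has codimension at most $225\,\rho m^2/4050=\rho m^2/18$ in $\mathcal B$. Choose linear decompositions $\xi=\sum_ug_u\xi^{(u)}$ and $\lambda=\sum_v\lambda^{(v)}g'_v$, with $\xi^{(u)}\in I$ and $\lambda^{(v)}\in O$. Then $\tau(\lambda,Y,\xi)=\sum_{u,v}\tau(\lambda^{(v)},g'_vYg_u,\xi^{(u)})$. Consequently,
$$\underline{\operatorname{rk}}\big(\tau|_{O^+\times\mathcal Y^+\times I^+}\big)\le225\operatorname{rk}\Gamma.\tag{5}$$

**Finding independent products:** Write $R_j=\bigoplus_t\mathbb K^m\otimes C_{j,t}$. Then $G=\bigoplus_t\mathbb K^m\otimes V_t$, where $V_t=\bigoplus_jC_{j,t}/C_{j+1,t}$ has dimension $K$. The block $Y_t$ of $Y\in\mathcal B$ in position $(t+1,t)$ acts as $Y_t\otimes\phi_t$. Here $\phi_t:V_t\to V_{t+1}$ is induced by the inclusions $C_{j,t}\subseteq C_{j,t+1}$.

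On the $j$th summand, the kernel of $\phi_t$ is $(C_{j,t}\cap C_{j+1,t+1})/C_{j+1,t}$. Its dimension is at most $\dim C_{j+1,t+1}-\dim C_{j+1,t}$. Summing over $t$ and $j$ gives
$$\sum_t\dim\ker\phi_t\le\rho K.$$
At least $2\rho$ of the $4\rho$ maps $\phi_t$ therefore have rank at least $K'=\lceil K/2\rceil$. So, on suitable subspaces of $G^*$, $\mathcal B$ and $G$, the form $\tau$ is the direct sum $\tau_0$ of $2\rho$ copies of $\langle m,m,K'\rangle$.

Intersect these subspaces with $O^+$, $\mathcal Y^+$ and $I^+$. Since $nK\le10\rho mK'$, the intersections have codimensions at most
$$\rho mK'/36,\qquad\rho m^2/18,\qquad\rho mK'/36.\tag{6}$$
By (5), the restriction of $\tau_0$ to them has border rank at most $225\operatorname{rk}\Gamma$.

**Passing to coordinate subspaces:** Consider all triples of subspaces of these dimensions on which $\tau_0$ has border rank at most $225\operatorname{rk}\Gamma$. They form a nonempty closed subset of a product of Grassmannians. This set is invariant under triangular changes of basis in each of the three indices of each summand, since these preserve $\tau_0$. By Borel's theorem, it contains a fixed triple.

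The diagonal changes of basis act with distinct characters on the coordinates of each of the three spaces. The fixed subspaces are therefore coordinate subspaces. Invariance under triangular changes shows that, in each matrix of each summand, the missing positions are closed under moving toward one corner.

Call an index in $\{1,\dots,b\}$ *central* if it is not among the first or last $\lfloor b/3\rfloor$. At least $b/3$ indices are central. If a position with two central indices is missing, then more than a ninth of its matrix is missing. By (6), this happens in at most $\rho/4+\rho/2+\rho/4=\rho$ summands.

Each of the other $\rho$ or more summands retains a full matrix product with dimensions at least $m/3$, $m/3$ and $K/6$. Inequality (1) gives
$$\rho\,(m^2K/54)^{\omega/3}\le450\operatorname{rk}\Gamma.\qquad∎$$

## V. Flop Cost Analysis

### A. Staged Algorithms

We first prove a bound in a model that charges only for preprocessing. Fix a circuit on $L$ with $s$ nonscalar gates. Let $\mathcal G$ be the $\mathbb F$-span of $1$ and its gate values, including its inputs. A *staged algorithm* with parameters $(\rho,a,h)$, where $h\ge1$, is a chain of fields
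$$E_1=\mathbb F(B,Z_0),\qquad E_{j+1}=E_j(Z_j)\quad(1\le j<\rho)$$
with the following properties:

- $Z_0\subseteq\mathcal G$ and $|Z_0|\le a$.
- For $j\ge1$, the set $Z_j$ lies in the $E_j$-span of $\mathcal G$, and $\sum_{j\ge1}|Z_j|\le hnk$.
- The entries of $X$ lie in $E_\rho$.

Each stage thus takes linear measurements of the preprocessed data. Their coefficients may be arbitrary rational functions of everything measured earlier.

**Theorem 5.** *There is an absolute constant $c>0$ such that every staged algorithm with $hk\le cn/\rho$ and $a\le cn^2/\rho$ has*
$$s=\Omega\big(\rho\,(n/\rho)^\omega h^{-\omega/3}\big).$$

*Proof.* Put $D=4\rho+1$ and $m=\lfloor n/D\rfloor$, so that $n\le10\rho m$. For small enough $c$, we have $a\le\rho m^2/8100$, and there is a multiple $K$ of $k$ with
$$\frac m{162000\,h}\le K\le\frac m{81000\,h}.$$
Run the algorithm on $K/k$ independent right-hand side matrices, sharing $L$ and $Z_0$. Let $E_j$ now be the field generated by all the runs. Apply Section III to the leading subsystem of order $Dm$. The space
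$$\mathcal Y=\{-L^{-1}Q_L:Q\in\mathcal D_\rho\}$$
has codimension at most $a+hnK\le\rho m^2/4050$ in $\mathcal T$. We construct a map $\Gamma$ of rank at most $2s$ that satisfies (4).

**Second derivatives of the measurements:** Let $\mathcal V$ be the space given by Lemma 1 for the preprocessing circuit. Fix $j$ with $0\le j<\rho$. Call $f\in E_\rho$ *good* if $H_f$ agrees on $\mathcal D_j\times\mathcal D_\rho$ with an element of $\mathcal V$. Since $\partial_Q$ vanishes on $E_\rho$ for $Q\in\mathcal D_\rho$, the good functions form a field by (2). This field contains $E_1$.

Suppose it contains $E_i$, where $1\le i\le j$. An element of $Z_i$ has the form $z=\sum\varphi g$ with $\varphi\in E_i$ and $g\in\mathcal G$. On $\mathcal D_j\times\mathcal D_\rho$ we have $\partial_P\varphi=\partial_Q\varphi=0$, so
$$H_z=\sum(\varphi H_g+gH_\varphi).$$
Thus $z$ is good. By induction, all of $E_{j+1}$ is good. By Lemma 2, for each $\lambda\in U_{j+1}^\perp$ there is $v_\lambda\in\mathcal V$ with
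$$v_\lambda(P,Q)=-\lambda(L^{-1}Q_L\,\partial_PX)\quad\text{on }\mathcal D_j\times\mathcal D_\rho.\tag{7}$$

**The bilinear map:** Choose a basis of $\mathcal M^*$ adapted to $U_1^\perp\subseteq\dots\subseteq U_\rho^\perp$. For each basis element $\lambda$, take $v_\lambda$ from (7) with the least possible $j$. Using a basis of $\mathcal M$ adapted to the $U_j$, choose a linear map $\xi\mapsto P(\xi)$ with $\partial_{P(\xi)}X=\xi$ and $P(U_j)\subseteq\mathcal D_j$. Define $\Gamma$ by
$$\lambda\big(\Gamma(-L^{-1}Q_L,\xi)\big)=v_\lambda(P(\xi),Q)$$
for the basis elements $\lambda$. Lemma 1 gives $\operatorname{rk}\Gamma\le2s$.

If $\xi\in U_j$, then (7) applies to every basis element in $U_{j+1}^\perp$, because the spaces $\mathcal D_i$ decrease with $i$. This proves (4). Extend scalars to the algebraic closure and apply Proposition 4, with $m=\Omega(n/\rho)$ and $K=\Omega(m/h)$. ∎

For example, suppose $L^{-1}=M_r\cdots M_1$, with $r=n^{o(1)}$ factors of dimension at most $n^{1+o(1)}$. Theorem 5 shows that computing the entries of the factors takes $n^{\omega-o(1)}$ operations, whatever their structure.

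### B. Arithmetic Circuits

**Theorem 6.** *Let $1\le r\le n/2$. Every TRSM circuit with at most $r$ steps and width at most $h$ has*
$$\Omega\big(r\,(n/r)^\omega h^{-\omega/3}\big)$$
*nonscalar gates.*

*Proof.* Let $Z$ be an operand set of size at most $hnk$, and let $\mathcal G$ come from the static gates. For $1\le j\le r+1$, put $z\in Z$ in $Z_j$ if the largest number of dynamic nonscalar gates on a path ending at $z$ is $j-1$. Take $Z_0$ empty.

Expand $z\in Z_j$ through linear gates. It is a linear combination of static values, entries of $B$ and dynamic nonscalar gates. Each dynamic operand of these gates is an affine combination of entries of $B$ and members of $Z_1,\dots,Z_{j-1}$, so it lies in $E_j$. Hence $z$ lies in the $E_j$-span of $\mathcal G$. We have a staged algorithm with $\rho=r+2$ and $a=0$. If $hk\le cn/\rho$, Theorem 5 finishes the proof.

Otherwise, let $s'$ be the total number of nonscalar gates. Apply Lemma 1 to the whole circuit, with $P_L=0$ and $Q_B=0$. By (3), $H_X=(-L^{-1}Q_L)(L^{-1}P_B)$. Hence
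$$\operatorname{rk}\big(\mathcal T\times\mathbb K^{n\times k}\ni(Y,\xi)\mapsto Y\xi\big)\le2s'.\tag{8}$$
This map restricts to $r$ independent copies of $\langle m,m,k\rangle$, where $m=\lfloor n/(2r)\rfloor$. By (1), $4s'\ge r(m^2k)^{\omega/3}$. Since $k>cn/(\rho h)$, the bound follows. ∎

### C. Supersteps

A processor can perform many dependent steps without synchronizing, so steps and synchronizations are different costs. Assign each operation to one of $p$ processors and one of $S$ nonempty supersteps. An operand must be an input, come from an earlier superstep, or come from the same processor in the same superstep. Let $F$ be the sum, over supersteps, of the largest number of operations performed by one processor. Communication volume is unrestricted.

**Theorem 7.** *Let $k=1$ and $n\ge2$. Every such schedule of a TRSM circuit of width at most $h$ satisfies*
$$F=\Omega\Big(\min\Big\{\frac{n^2}{h^2S},\ \frac{S\,(n/S)^\omega}{h^{\omega/3}\,p}\Big\}\Big).$$

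*Proof.* Put $f=\lceil F/S\rceil\le2F/S$. Subdivide the supersteps so that there are at most $2S$ of them and no processor performs more than $f$ operations in one. Let $Z$ be an operand set of size at most $hn$. Let $Z_{\pi,j}$ be its gates computed by processor $\pi$ in superstep $j$.

Expand $z\in Z_{\pi,j}$ as in the previous proof, and group the terms as
$$z=y_z+\sum_{z'\in Z_{\pi,j}}c_{zz'}\,z'+\psi_z.$$
The three parts are as follows.

- The sum collects products of a static value with an ancestor $z'\in Z_{\pi,j}$ of $z$. Thus $c_{zz'}\in\mathcal G$.
- The term $\psi_z$ collects the nonscalar gates that have only dynamic operands. It is a rational function over $\mathbb F$ of $B$ and of proper ancestors of $z$ in $Z$.
- The remainder $y_z$ lies in the span of $\mathcal G$ over the field generated by $B$ and the members of $Z$ from earlier supersteps.

A product contributing to $c_{zz'}$ lies on a path from $z'$ to $z$. It is therefore performed by $\pi$ in superstep $j$, and there are at most $f$ such products. So the coefficients $c_{zz'}$ for the pair $(\pi,j)$ span an $\mathbb F$-space of dimension at most
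$$\min\{|Z_{\pi,j}|^2,f\}\le|Z_{\pi,j}|\sqrt f.$$
Let $Z_0$ be a union of bases of these spaces, so that $|Z_0|\le hn\sqrt f$. Let stage $j$ measure the $y_z$ of superstep $j$. By induction in the order of the circuit, every $z\in Z_{\pi,j}$ lies in $E_{j+1}$. This is a staged algorithm with $\rho=2S+1$ and $a=hn\sqrt f$.

If $F\le c'n^2/(h^2S)$ for a small enough constant $c'$, then $h\le h\sqrt f\le cn/\rho$. Both hypotheses of Theorem 5 hold, and $pF\ge s$ gives the second bound. ∎

## VI. Bandwidth Cost Analysis

We now drop the width restriction and make local computation free. Let $p=q^2$ with $4\mid q$. As in [1], the entry $L_{ij}$ starts on processor $(i\bmod q,\ j\bmod q)$. We let every processor know $B$.

In each round, a processor may send any number of words. Each word is a rational function of the processor's inputs and of words received in earlier rounds. At the end, each entry of $X$ must be such a function on some processor.

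**Theorem 8.** *Every $S$-round algorithm in this model sends a total of at least*
$$\frac{n^2}{512(S+1)}-n$$
*words.*

*Proof.* We may assume $n\ge8(S+1)$, and we consider only the first column of $X$. Merge the processors into four parties, with party $\sigma$ holding the rows $L^\sigma$ whose indices are congruent to $\sigma$ modulo $4$.

Let $E_1=\mathbb F(B)$, and obtain $E_{j+1}$ by adjoining the words of round $j$. Finally, adjoin the first column of $X$, so that $\rho=S+2$. For $j\ge1$, each generator adjoined to $E_j$ lies in $E_j(L^\sigma)$ for some $\sigma$. The codimension of $\mathcal D_\rho$ in $\mathcal T$ is at most $n$ plus the number of words. We bound this codimension from below.

**Separating the parties:** For $j\ge1$ we have $\mathcal D_j=\bigoplus_\sigma\mathcal D_j^\sigma$, where $\mathcal D_j^\sigma$ is supported on the rows of party $\sigma$. This is clear for $j=1$. It passes from $j$ to $j+1$ because, on $\mathcal D_j$, the derivative of an element of $E_j(L^\sigma)$ depends only on the component in $\mathcal D_j^\sigma$. Hence $U_j=\sum_\sigma U_j^\sigma$, where $U_j^\sigma=\{\partial_PX:P\in\mathcal D_j^\sigma\}$.

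Fix $P\in\mathcal D_j^\sigma$ and $Q\in\mathcal D_\rho^{\sigma'}$ with $\sigma\ne\sigma'$. We claim that $H_f(P,Q)=0$ for all $f\in E_{j+1}$. This holds on $E_1$. Suppose it holds on $E_i$, where $i\le j$.

By (2), the functions with $\partial_Pf=H_f(P,Q)=0$ form a field. It contains $E_i(L^{\sigma''})$ whenever $\sigma''\ne\sigma$. The same argument with $Q$ covers $\sigma''\ne\sigma'$. Thus $H_f(P,Q)=0$ for every new generator of $E_{i+1}$. These generators also satisfy $\partial_Qf=0$, so (2) extends the claim to $E_{i+1}$.

Lemma 2 now gives
$$\lambda(L^{-1}Q_L\,\xi)=0\qquad(\lambda\in U_{j+1}^\perp,\ Q\in\mathcal D_\rho^{\sigma'},\ \xi\in U_j^\sigma,\ \sigma\ne\sigma').\tag{9}$$

**Counting constraints:** Call row $i$ a *pivot* of a subspace if some vector in it has its first nonzero entry there. Row $i$ is not a pivot exactly when some annihilating functional has its last nonzero entry there. The *level* of a row is the least $j$ for which it is not a pivot of $U_j$. By (3), every row except the first has level in $\{2,\dots,S+2\}$.

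Take $D=2(S+1)$ consecutive blocks of $m=4\lfloor n/(4D)\rfloor\ge n/(2D)$ rows. Let $\mu_t\ge2$ be the $(m/2)$th smallest level in block $t$. At least $S+1$ blocks share their value of $\mu_t$ with an earlier block. Fix such a block $t$, and put $j=\mu_t-1$.

The earlier block contains at least $m/2$ pivots of $U_j$. The number of pivots above block $t$ is the dimension of the projection onto those rows, so it is subadditive. Some $U_j^\sigma$ therefore has at least $m/8$ pivots $i'$ above block $t$.

At least $m/2$ rows of block $t$ are not pivots of $U_{j+1}$. At least $m/4$ of these rows $i$ belong to parties other than $\sigma$.

For each such pair $(i,i')$, choose $\lambda\in U_{j+1}^\perp$ with last nonzero entry $i$, and $\xi\in U_j^\sigma$ with first nonzero entry $i'$. Apply (9) to the component of $Q\in\mathcal D_\rho$ that belongs to the owner of row $i$. The row vector $\lambda L^{-1}$ also has last nonzero entry $i$. We obtain a linear constraint on $\mathcal D_\rho$ that has a nonzero coefficient at position $(i,i')$ and involves only positions $(u,v)$ with $u\le i$ and $v\ge i'$.

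Constraints with distinct pairs $(i,i')$ are linearly independent, and different blocks give different pairs. The codimension is therefore at least $(S+1)m^2/32\ge n^2/(512(S+1))$. ∎

The bound is the cost of moving the diagonal blocks. Gathering each of $S$ blocks on one processor sends $O(n^2/S)$ words. The rest of a blocked solve takes $O(S)$ rounds and $O(nk\sqrt p)$ words. So Theorem 8 is tight up to a constant factor when $S$ is at most a small constant times $n/(k\sqrt p)$.

In particular, a bandwidth cost of $O(nk/\sqrt p)$ per processor forces $S+1=\Omega(n/(k\sqrt p))$. For $n>4k\sqrt p$, the table in [1] lists this bandwidth together with latency $O(\log^2p+(n/k)^{3/4}p^{-1/8}\log p)$. The two cannot both hold once $n/k\gg p^{3/2}\log^4p$. In that range there are more diagonal blocks than processors, and redistributing them becomes a leading cost.

## VII. The Optimal Number of Steps

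**Corollary 9.** *Fix $\kappa\in[0,1]$ and $\delta\in[0,1)$, and let $k=\lceil n^\kappa\rceil$. Among TRSM circuits of width $n^{o(1)}$ with at most $n^{\delta+o(1)}$ steps, the optimal number of operations is $n^{e+o(1)}$, where*
$$e=\max\{\omega(1,1,\kappa),\ \delta+(1-\delta)\omega\}.$$
*Selective inversion attains it.*

*Proof.* The first term is a lower bound by (8), since that map contains $\langle\lfloor n/2\rfloor,\lfloor n/2\rfloor,k\rangle$. The second is a lower bound by Theorem 6.

For the upper bound, pad $n$ to a power of two, and let $r$ be a power of two within a factor $2$ of $n^\delta$. Invert the $r$ diagonal blocks using $O(r(n/r)^{\omega+\varepsilon})$ operations. Then solve the upper half of the system recursively, update the lower half, and solve it recursively. At a leaf, multiply by the inverted block. With bilinear multiplication algorithms, this takes $2r-1$ steps and has constant width.

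A level of the recursion performs $O(t)$ products of shape $\langle n/t,n/t,k\rangle$, for some power of two $t$. Each splits into $O(t^\kappa)$ products of shape $\langle n/t,n/t,(n/t)^\kappa\rangle$. Since $\omega(1,1,\kappa)\ge1+\kappa$, the level costs
$$O\big(t^{1+\kappa}(n/t)^{\omega(1,1,\kappa)+\varepsilon}\big)=O\big(n^{\omega(1,1,\kappa)+\varepsilon}\big).$$
There are $O(\log n)$ levels, and $\varepsilon>0$ is arbitrary. ∎

For width $n^{o(1)}$, the work therefore has the same exponent as the product $LX$ exactly when
$$\delta\ge\delta^*=\frac{\omega-\omega(1,1,\kappa)}{\omega-1}.$$
Substituting the classical exponents $3$ and $2+\kappa$ gives $n^{\delta^*}=\sqrt{n/k}$, the step count of [1]. For one right-hand side, $\delta^*=(\omega-2)/(\omega-1)$. This is at most $1/5$ over $\mathbb C$ by [4], and it is zero if and only if $\omega=2$.

## VIII. Conclusion

| Cost | Blocked algorithm | Lower bound | Assumption |
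|---|---|---|---|
| Operations in $n^\delta$ steps | $n^{e+o(1)}$ | $n^{e-o(1)}$ | width $n^{o(1)}$ |
| Steps at optimal work | $n^{\delta^*+o(1)}$ | $n^{\delta^*-o(1)}$ | width $n^{o(1)}$ |
| Total words in $O(S)$ rounds | $O(n^2/S+nk\sqrt p)$ | $\Omega(n^2/S)-n$ | cyclic layout |

Selective inversion shortens a triangular solve by moving diagonal blocks and inverting them. Under the assumptions in the table, every exact algebraic method pays both of these costs. For circuits of small width, the exponents in the trade-off between work and steps are determined by those of matrix multiplication.

We do not know whether the factor $h^{-\omega/3}$ in Theorem 6 is necessary. In particular, the theorem gives no superquadratic bound for circuits of width close to $n$. Our bounds also do not cover approximate solvers, and Theorem 8 does not cover arbitrary data layouts.

## References

[1] T. Wicky, E. Solomonik, and T. Hoefler, "Communication-avoiding parallel algorithms for solving triangular systems of linear equations," IPDPS, 2017; arXiv:1612.01855.

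[2] P. Bürgisser, M. Clausen, and M. A. Shokrollahi, *Algebraic Complexity Theory*. Springer, 1997.

[3] A. Schönhage, "Partial and total matrix multiplication," *SIAM J. Comput.* 10, 1981.

[4] OpenAI, "An upper bound of 9/4 for the matrix multiplication exponent," preprint, 2026.

[5] A. H. Sameh and R. P. Brent, "Solving triangular systems on a parallel computer," *SIAM J. Numer. Anal.* 14, 1977.

[6] F. L. Alvarado and R. Schreiber, "Optimal parallel solution of sparse triangular systems," *SIAM J. Sci. Comput.* 14, 1993.

[7] L. Hyafil and H. T. Kung, "The complexity of parallel evaluation of linear recurrences," *J. ACM* 24, 1977.

[8] M. Snir, "Size-depth trade-offs for monotone arithmetic circuits," *Theoret. Comput. Sci.* 82, 1991.

[9] E. Solomonik, E. Carson, N. Knight, and J. Demmel, "Trade-offs between synchronization, communication, and computation in parallel linear algebra computations," *ACM Trans. Parallel Comput.* 3, 2016.

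[10] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[11] V. Strassen, "Vermeidung von Divisionen," *J. Reine Angew. Math.* 264, 1973.

[12] P. Bürgisser, M. Karpinski, and T. Lickteig, "Some computational problems of linear algebra as hard as matrix multiplication," *Comput. Complexity* 1, 1991.

[13] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM* 27, 1980.

[14] Z.-Q. Luo and J. N. Tsitsiklis, "On the communication complexity of distributed algebraic computation," *J. ACM* 40, 1993.

[15] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.* 22, 1993.

[16] M. Langberg, S. Li, S. V. Mani Jayaraman, and A. Rudra, "Topology dependent bounds for FAQs," PODS, 2019.

[17] H. Flanders, "On spaces of linear transformations with bounded rank," *J. London Math. Soc.* 37, 1962.

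[18] J. M. Landsberg and M. Michałek, "On the geometry of border rank decompositions for matrix multiplication and other tensors with symmetry," *SIAM J. Appl. Algebra Geom.* 1, 2017.

[19] A. Borel, *Linear Algebraic Groups*, 2nd ed. Springer, 1991.
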